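# The Price of Round-Wise Validation: Tight Bounds for Federated Learning against Equal-Loss Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sageflow defends federated learning by weighting each received model according to its loss on public data. We determine how fast a defense of this type can converge when the public loss is exact and each benign device performs one unbiased stochastic gradient step. We study *round-wise* servers. Such a server merges each round's updates into one vector using their losses, directional derivatives and mutual inner products. It may then optimize arbitrarily over the span of all merged vectors.

For smooth objectives with condition number $\kappa\ge4$, in high dimension and at small target error, we find the slowdown relative to adversary-free training up to absolute constants. If the merging rule is symmetric, as loss-weighted averaging is, one fixed adversary forces a slowdown of $\Theta(\kappa)$. Without strong convexity, the optimal rate of symmetric servers after $T$ rounds is $T^{-1/3}$ instead of $T^{-1/2}$. For arbitrary randomized rules facing $f\ge1$ adversaries whose identities change between rounds, the optimal slowdown is $\Theta(\min\{\kappa,f\})$. A server that keeps the individual updates avoids the slowdown.

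## 1 Introduction

A server that holds public data can test local models before averaging them. Sageflow [15] filters the models in each staleness group by entropy and weights the survivors by a negative power of their public loss. Its convergence theorem, for smooth strongly convex objectives, charges the adversaries only for the loss of the models they submit. The resulting bound has a non-vanishing error term.

It is natural to hope that better weights, decaying learning rates or a better server optimizer would recover the adversary-free rate, at least when the public loss is exact. We show that they cannot. The obstacle is an adversary whose model has exactly the same loss as the benign models and lies at the same distances from them.

**Main contributions.** Suppose each round has $n$ benign and $f\ge1$ adversarial updates, and the gradient variance is $\rho$. Table 1 gives the number of rounds needed to reach error $\varepsilon$. The main result is the lower bound in its first two rows. It holds even for a server that minimizes the true objective over the span of all past aggregates.

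Table 1: Worst-case number of rounds, with one local step, exact public loss and unrestricted dimension. Corollary 1 gives the ranges of $\varepsilon$ and an additive logarithmic term omitted here.

| Server | $\mu$-strongly convex, $\kappa=L/\mu$ | Convex, initial distance $D$ |
|---|---|---|
| Symmetric round-wise | $\Theta\big(\kappa\cdot\frac{\rho}{n\mu\varepsilon}\big)$ | $\Theta\big(\frac{LD^2}{\varepsilon}\cdot\frac{\rho D^2}{n\varepsilon^2}\big)$ |
| Any round-wise, moving adversaries | $\Theta\big(\min\{\kappa,f\}\cdot\frac{\rho}{n\mu\varepsilon}\big)$ | $\Theta\big(\min\{\frac{LD^2}{\varepsilon},f\}\cdot\frac{\rho D^2}{n\varepsilon^2}\big)$ |
| Keeps individual updates | $O\big(\frac{\rho}{n\mu\varepsilon}\big)$ | $O\big(\frac{\rho D^2}{n\varepsilon^2}\big)$ |

The last row agrees with the classical adversary-free complexity [8].

**Related works.** Zeno [18], FLTrust [5] and Bant [12] also score updates on server data. Liu et al. [11] use server data on a low-dimensional subspace and prove minimax bounds for the associated mean estimation problem. The limitation studied here is different, since it persists with infinitely much public data.

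Without public data, Karimireddy, He and Jaggi [10] prove an error floor for permutation-invariant algorithms. Their result is the closest in spirit to ours. Tight complexity bounds without public data appear in [1, 17]. These results do not cover a server that can evaluate the true objective, and Theorem 2 shows that such a server has no error floor in our setting. We know of no earlier lower bound for it that exceeds the adversary-free complexity.

Hiding an attack inside benign noise is an idea of Baruch et al. [3], and the linear-span model is standard [14]. Our upper bounds combine known tools: the descent analysis under the Polyak–Łojasiewicz inequality [9], subspace minimization [6, 13], and sampling a clean subset [7]. The exponent $1/3$ has appeared before as an upper bound for the last iterate of SGD [2].

## 2 Problem setup and main results

### 2.1 Round-wise servers

There are $N=n+f$ devices, with $n,f\ge1$. Training starts at $w_0=0$, and the public loss equals the objective $F$.

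**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, with a minimizer $w^*$ and minimum $F^*$. In the *strongly convex case*, $F$ is $\mu$-strongly convex and $F(0)-F^*\le\Delta$. In the *convex case*, $\|w^*\|\le D$.

**Assumption 2.** The adversarial devices of round $t$ are chosen before that round's noise is drawn. Each benign device $k$ returns $u_k=\nabla F(w_t)+\xi_k$. Given the past and this choice, the $\xi_k$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_k\|^2\le\rho$.

Adversaries return arbitrary vectors. They know $F$, all earlier rounds and the current benign updates, but not the server's current random choices. They are *fixed* if they are the same devices in every round, and *moving* if they may change.

**Definition 1.** A *round-wise server* acts as follows in round $t=0,\dots,T-1$.

1. It chooses $w_t\in V_t:=\operatorname{span}\{y_0,\dots,y_{t-1}\}$ and a local learning rate $\eta_t\in(0,1/L]$.
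2. It observes the *view*
$$F(w_t-\eta_tu_k),\qquad\langle\nabla F(w_t),u_k\rangle,\qquad\langle u_k,u_l\rangle\qquad(1\le k,l\le N).$$
3. It chooses real weights $a_1,\dots,a_N$ and forms the aggregate $y_t=\sum_ka_ku_k$.

Its output is some $\hat w\in V_T$. All choices may be randomized and may depend on $F$ and on all earlier rounds. The current updates may influence the weights only through the view. The server is *symmetric* if $a_k=a_l$ whenever exchanging $k$ and $l$ leaves the view unchanged.

Loss-weighted averaging with one local step and equal data sizes is symmetric, for every loss exponent and every server mixing rate. Momentum, iterate averaging and line search on the aggregates are allowed by step 1. Section C discusses stragglers, entropy filtering and other defenses.

### 2.2 Theoretical analysis

**Theorem 1.** *Let $\kappa=L/\mu\ge4$ and*
$$0<\varepsilon\le\varepsilon_0:=\frac{f\rho}{3\cdot10^4N^2L}.$$
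*Consider a round-wise server. Set $J=\kappa$ if it is symmetric and $J=\min\{\kappa,f\}$ otherwise. Suppose*
$$T\le\frac{J\rho}{2\cdot10^7\,n\mu\varepsilon}.$$
*Then there is a $\mu$-strongly convex instance of Assumptions 1 and 2, in dimension $O(\kappa+N^2T^2)$, and an attack such that*
$$\Pr[F(\hat w)-F^*>\varepsilon]\ge2/3.$$
*The instance has $F(0)-F^*=4\varepsilon$ and $\|w^*\|^2=8\varepsilon/\mu$. The adversaries are fixed in the symmetric case and moving otherwise.*

The idea of the attack is as follows. Noise in a direction of high curvature is normally harmless, because later gradients push the model back. The adversaries alter the mean update while preserving its inner product with the true gradient. The altered update lacks this restoring force, and it reveals only one of about $\kappa$ directions of low curvature at a time. Leaving each such direction behind takes about as many rounds as an entire adversary-free run.

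**Theorem 2.** *Suppose Assumptions 1 and 2 hold, with fixed or moving adversaries. Let $\varepsilon\le\Delta$ and $\Lambda=1+\log(\Delta/\varepsilon)$ in the strongly convex case, and let $\varepsilon\le LD^2$ in the convex case. There are servers achieving $\mathbb E[F(\hat w)-F^*]\le\varepsilon$ within an absolute constant times the following numbers of rounds.*

| Server | Strongly convex | Convex |
|---|---|---|
| (i) Symmetric round-wise | $\kappa\Lambda+\frac{\kappa\rho}{n\mu\varepsilon}$ | $\frac{LD^2}{\varepsilon}+\frac{L\rho D^4}{n\varepsilon^3}$ |
| (ii) Randomized round-wise | $\frac Nn\kappa\Lambda+\frac{f\rho}{n\mu\varepsilon}$ | $\frac Nn\frac{LD^2}{\varepsilon}+\frac{f\rho D^2}{n\varepsilon^2}$ |
| (iii) Keeps individual updates | $\kappa\Lambda+\frac{\rho}{n\mu\varepsilon}$ | $\frac{LD^2}{\varepsilon}+\frac{\rho D^2}{n\varepsilon^2}$ |

These servers access $F$ only on the span of the received vectors. We count rounds and do not charge for the server's minimizations.

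**Corollary 1.** *Measure complexity by the number of rounds needed to reach error $\varepsilon$ with probability at least $1/2$. In the convex case, Table 1 holds for $\varepsilon\le\min\{\varepsilon_0,LD^2/32\}$. In the strongly convex case, it holds for $\kappa\ge4$ and $\varepsilon\le\min\{\varepsilon_0,\Delta/4\}$, up to an additive $O(\frac Nn\kappa\Lambda)$ in the upper bounds.*

*Proof.* The lower bounds follow from Theorem 1, with $\mu=8\varepsilon/D^2$ in the convex case. For the upper bounds, apply Theorem 2 at accuracy $\varepsilon/2$ and use Markov's inequality. The second row uses the better of (i) and (ii). In the convex case, the stated range of $\varepsilon$ makes the second term of each bound dominate the first. ∎

## 3 Conclusion

With one unbiased local step, an exact public loss lets a round-wise server converge against any number of adversaries, but generally not at the adversary-free rate. Symmetric rules lose a factor of order $\kappa$ to one adversary. Randomization reduces the loss to order $\min\{\kappa,f\}$, and against moving adversaries no further. We leave open the cases of several local steps and of rules that evaluate the loss at mixtures of the current updates.

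## A Proof of Theorem 1

### A.1 Additional notations for proof

We may assume $T\ge1$, since for $T=0$ the output is $0$.

**The objective.** Put
$$G^2=8\mu\varepsilon,\quad M=\lceil\kappa\rceil,\quad b=\frac G{\sqrt M},\quad\zeta=\frac{G^2}b,\quad s^2=\frac\rho3,\quad\theta=\frac{12G^2}s.$$
Since $\kappa\ge4$, we have $G\le\zeta/2$ and $\zeta^2=MG^2\le10L\varepsilon$.

Take an orthonormal basis consisting of $e_1,\dots,e_M$ and of $p_j,q_j,z_j$ for $1\le j\le d':=6N^2T^2$. Let $P,Q,Z$ be the spans of the last three families, and let $\mathbf 1=\sum_me_m$. Subscripts $P,Q,Z$ denote orthogonal projections. Define the Huber function
$$\psi(x)=\max_{|\lambda|\le\theta}\big(\lambda x-\lambda^2/L\big).$$
Its derivative is $Lx/2$ clipped to $[-\theta,\theta]$, and $\psi(x)\ge\theta|x|-\theta^2/L$. The objective is
$$F(w)=\frac\mu2\|w\|^2+\Phi(w),\qquad\Phi(w)=-b\langle\mathbf 1,w\rangle+\sum_j\psi(\langle p_j,w\rangle)+\frac L4\|w_Q\|^2.\tag{1}$$
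The function $\Phi$ is convex and $L/2$-smooth, so $F$ is $\mu$-strongly convex and $L$-smooth. It is separable across coordinates, with
$$F(0)=0,\qquad w^*=\frac b\mu\mathbf 1,\qquad F^*=-\frac{G^2}{2\mu}=-4\varepsilon.$$
Adding a constant to make $F$ positive would not affect the argument.

**The noise.** In every round, each device independently draws a uniform index $j\le d'$ and a uniform sign. A benign device uses $\xi=\pm s(p_j+q_j+z_j)$, which satisfies Assumption 2.

The probability that any index is drawn twice during the run is at most $(NT)^2/(2d')=1/12$. The attack stops if this happens. Until then, we call the coordinates indexed in the current round *fresh*. Both $w_t$ and $\nabla F(w_t)$ vanish on them. Since $F$ is even in these coordinates, we absorb the signs into the basis vectors.

**Positions of the adversaries.** We arrange the devices in clusters.

- If $f\le n$, every device is its own cluster. The adversaries form a uniformly random $f$-subset. Put $f'=f$.
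- If $f>n$, fix $n$ clusters of size $1+\lfloor f/n\rfloor$. Independently in each cluster, one uniformly random member is benign. Put $f'=n\lfloor f/n\rfloor\ge f/2$. The remaining $f-f'$ adversaries always send $0$, and we omit them from now on.

There are at most $2n$ clusters. Positions are redrawn in every round, except against a symmetric server, where we fix any one such arrangement.

Set $\chi_k=1$ for benign devices and $\chi_k=-n/f'$ for adversaries. For the weight vector $a$ of round $t$, define the *leak* and the *charge*
$$\ell_t=\frac{\langle a,\chi\rangle}{\|a\|},\qquad c_t=\frac{288G^2}{s^2}\Big(\frac n\kappa+\ell_t^2\Big),\tag{2}$$
with $\ell_t=0$ if $a=0$. The attack also stops once the total charge exceeds $1/128$.

**Phases.** Rounds are divided into phases $m=1,2,\dots$. A phase closes immediately after the round in which its accumulated charge first exceeds $1/(32M)$. While the total charge is at most $1/128$, the phase number is at most $1+M/4\le M/2$. We call $e_j$ *untouched* at time $t$ if no round before $t$ belongs to phase $j$.

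Let $K_t$ be the span of $V_t$, of $Q$, and of all $p_j$ used in closed phases. This space contains every point available to the server. Let $x_t$ minimize $F$ over $K_t$, so that $\nabla F(x_t)\perp K_t$.

**Admissible rounds.** Round $t$, in phase $m$, is *admissible* if its indices are distinct and previously unused, and the updates have the form
$$u_k=v+\chi_kh+s\,p_{C(k)}+\tilde q_k+\tilde z_k.\tag{3}$$
Here $p_{C(k)}$ is a fresh basis vector of $P$ assigned to the cluster $C(k)$ of $k$, different for different clusters, and $\tilde q_k\in Q$. We further require:

- **(A1)** $v+h=\nabla F(w_t)$, both vectors vanish on fresh coordinates, and $v\in K_t+\lambda e_m$ for some $|\lambda|\le8\zeta$.
- **(A2)** The $\tilde z_k$ lie in the span of the fresh $z_j$, and $\|\sum_ka_k\tilde z_k\|^2\ge\frac{s^2}2\|a\|^2$ for every $a$.

Let $\mathcal H_t$ be the statement that all rounds before $t$ were admissible and $\sum_{\tau<t}c_\tau\le1/128$.

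### A.2 Key lemmas and proofs

Lemmas 1 and 2 limit the progress made in admissible rounds. Lemma 3 shows that the adversaries can play another admissible round without revealing their positions.

**Lemma 1.** *Suppose $\mathcal H_t$ holds. If $x\in K_t$ and $F(x)\le0$, then $\mu|\langle x,e_j\rangle|\le b/4$ for every untouched $e_j$.*

*Proof of Lemma 1.* For a round $\tau<t$, write $a^\tau,\chi^\tau$ for its weights and labels, and put $\bar z_\tau=\sum_ka_k^\tau\tilde z_k$. By (1),
$$\nabla F(w_\tau)\in-b\mathbf 1+K_\tau+P.$$
Using (3), (A1) and induction on $\tau$, we see that $K_t$ lies in the span of $P$, $Q$, the touched $e_j$, and the vectors
$$\bar z_\tau-b\langle a^\tau,\chi^\tau\rangle\mathbf 1\qquad(\tau<t).$$
Let $\alpha_\tau$ be the coefficients of these last vectors in a representation of $x$. For untouched $e_j$,
$$
\begin{aligned}
|\langle x,e_j\rangle|&=b\,\Big|\sum_\tau\alpha_\tau\|a^\tau\|\ell_\tau\Big|\\
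&\overset{(a)}\le b\Big(\sum_\tau\ell_\tau^2\Big)^{1/2}\frac{\sqrt2\,\|x_Z\|}s
\overset{(b)}\le\frac b\mu\Big(\frac{2G^2}{s^2}\sum_\tau\ell_\tau^2\Big)^{1/2}
\overset{(c)}\le\frac b{4\mu}.
\end{aligned}
$$
Step (a) uses Cauchy–Schwarz, (A2) and the orthogonality of the $\bar z_\tau$. Step (b) uses $\frac\mu2\|x_Z\|^2\le F(x)-F^*\le G^2/(2\mu)$. Step (c) uses the bound on the total charge. ∎

**Lemma 2.** *Suppose $\mathcal H_t$ holds and $m$ is the current phase. Then:*

*(i) for every $w\in K_t$, the component of $\nabla F(w)$ orthogonal to $K_t$ has squared norm at most $2G^2$;*

*(ii) $b/2\le|\langle\nabla F(x_t),e_m\rangle|\le3b/2$.*

*Proof of Lemma 2.* Let $I$ be the set of coordinates of $P$ used in the current phase before round $t$. Each round $\tau$ contributes at most $2n$ of them, and $2n\theta^2\le\kappa G^2c_\tau$. The phase has not closed, so
$$|I|\,\theta^2\le\frac{\kappa G^2}{32M}\le G^2.\tag{4}$$
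Modulo $K_t$, the gradient $\nabla F(w)$ equals $-b\mathbf 1$ plus a vector supported on $I$ with entries in $[-\theta,\theta]$. This proves (i).

We prove (ii) by induction on $t$. Let $t_0$ be the first round of the current phase. Consider a round $\tau$ with $t_0\le\tau<t$, and write $g^*=\nabla F(x_\tau)$. By (A1), the induction hypothesis and $g^*\perp K_\tau$,
$$|\langle g^*,v\rangle|\le8\zeta\cdot\frac{3b}2=12G^2.$$
Part (i) at time $\tau$ gives $|\langle g^*,\nabla F(w_\tau)\rangle|\le2G^2$. Hence $|\langle g^*,h\rangle|\le14G^2$.

Put $A_C=\sum_{k\in C}a_k$ for each cluster $C$, and put $y^\circ=(\sum_CA_C)v+\langle a,\chi\rangle h$. No phase closes after round $\tau$, and $Q\subset K_\tau$. Every point of $K_{\tau+1}$ therefore has the form
$$x'=x+\alpha\Big(y^\circ+s\sum_CA_Cp_C+\bar z_\tau\Big),\qquad x\in K_\tau,\ \alpha\in\mathbb R.$$
For such a point,
$$
\begin{aligned}
F(x')&\overset{(a)}\ge F(x+\alpha y^\circ)+\sum_C\psi(\alpha sA_C)+\frac{\mu s^2}4\alpha^2\|a\|^2\\
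&\overset{(b)}\ge F(x_\tau)+\sum_C\Big[\psi(\alpha sA_C)-12G^2|\alpha A_C|\Big]
+\Big[\frac{\mu s^2}4\alpha^2\|a\|^2-14G^2|\alpha\ell_\tau|\,\|a\|\Big]\\
&\overset{(c)}\ge F(x_\tau)-\frac{2n\theta^2}L-\frac{196G^4\ell_\tau^2}{\mu s^2}\\
&\ge F(x_\tau)-\frac{G^2}\mu c_\tau.
\end{aligned}
$$
Step (a) uses separability, freshness and (A2). Step (b) uses convexity at $x_\tau$, the identity $\langle g^*,x-x_\tau\rangle=0$, and the two bounds above. Step (c) uses $s\theta=12G^2$ and minimizes the last bracket over $\alpha$.

Summing over the current phase gives
$$F(x_{t_0})-F(x_t)\le\frac{G^2}{32M\mu}=\frac{b^2}{32\mu}.$$
Since $x_{t_0}\in K_t$ and $x_t$ minimizes $F$ there, strong convexity yields $\mu\|x_t-x_{t_0}\|\le b/4$. The vector $e_m$ was untouched at time $t_0$, so Lemma 1 gives $\mu|\langle x_{t_0},e_m\rangle|\le b/4$. Thus $\mu|\langle x_t,e_m\rangle|\le b/2$. This also covers $t=t_0$, where the sum is empty. Finally, $\langle\nabla F(x_t),e_m\rangle=\mu\langle x_t,e_m\rangle-b$, which proves (ii). ∎

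**Lemma 3.** *Suppose $\mathcal H_t$ holds and no index has been repeated up to and including round $t$. The adversaries can make round $t$ admissible, with a view that depends only on $(w_t,\eta_t)$ and the fixed clusters. All clustered devices have the same loss and the same directional derivative.*

*Proof of Lemma 3.* Write $w=w_t$, $\eta=\eta_t$ and $g=\nabla F(w)$. Split $g=g^\parallel+g^\perp$ with $g^\parallel\in K_t$ and $g^\perp\perp K_t$. Both parts vanish on fresh coordinates, because $K_t$ is the orthogonal sum of $Q$ and a space supported on non-fresh coordinates.

*Step 1: splitting the gradient.* If $\|g^\parallel\|<b/4$, strong convexity on $K_t$ gives $\mu\|w-x_t\|<b/4$. Lemma 2(ii) then gives $|\langle g,e_m\rangle|\ge b/4$. We may therefore define
$$
r=\begin{cases}\dfrac{\|g^\perp\|^2}{\|g^\parallel\|^2}\,g^\parallel&\text{if }\|g^\parallel\|\ge b/4,\\[2ex]
\dfrac{\|g^\perp\|^2}{\langle g,e_m\rangle}\,e_m&\text{otherwise,}\end{cases}
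\qquad v=g^\parallel+r,\qquad h=g^\perp-r.
$$
In both cases $\langle r,g\rangle=\|g^\perp\|^2$. By Lemma 2(i), $\|r\|\le8\zeta$ and $\|g^\parallel\|\|r\|\le2G^2$. Hence (A1) holds, and
$$\langle h,g\rangle=0,\qquad\|h\|\le10\zeta,\qquad\|g\|\|r\|\le2G^2+8\sqrt2\,G\zeta\le7\zeta^2.\tag{5}$$

*Step 2: the effect of $h$ on the loss.* Put $w'=w-\eta g$ and $\omega=\nabla\Phi(w')-\nabla\Phi(w)$. Then $\omega\in P+Q$ and $\|\omega\|\le L\eta\|g\|/2$.

Every $P$-coordinate of $\omega$ is at most $L\eta\theta$ in absolute value. To see this, let $x$ be the corresponding coordinate of $w$.

- If $|x|\le\theta/\mu$, that coordinate of $g$ is at most $2\theta$ in absolute value, and $\psi'$ is $L/2$-Lipschitz.
- If $|x|>\theta/\mu$, the coordinate of $w'$ has the same sign and absolute value at least $\theta/\mu-2\eta\theta\ge2\theta/L$. So $\psi'$ does not change.

The vector $g^\perp$ is orthogonal to $Q$ and to the $P$-coordinates of closed phases, and $\omega$ vanishes on unused coordinates. Thus (4) gives $|\langle\omega,g^\perp\rangle|\le\sqrt2L\eta G^2$. Since $\nabla F(w')=(1-\mu\eta)g+\omega$, (5) yields
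$$|\langle\nabla F(w'),h\rangle|=|\langle\omega,h\rangle|\le\sqrt2L\eta G^2+\tfrac72L\eta\zeta^2\le4L\eta\zeta^2.$$

Let $B=1+n/f'\ge1$, so that $v+\chi_kh=g-Bh$ for an adversary. Define
$$X=F(w'+\eta Bh)-F(w')-\frac\mu2\eta^2B^2\|h\|^2.$$
By convexity and smoothness of $\Phi$,
$$|X|\le4L\eta^2B\zeta^2+\frac L4\eta^2B^2\|h\|^2\le29L\eta^2B^2\zeta^2.\tag{6}$$

*Step 3: matching the view.* Let $\mathbb J$ be the $f'\times f'$ all-ones matrix, and put
$$\tilde s^2=s^2-\frac{4X}{L\eta^2},\qquad\Gamma=(2s^2-\tilde s^2)\,\mathrm{Id}-B^2\|h\|^2\,\mathbb J.$$
We have $f'B^2\le2N^2/f$. By (5), (6) and $\varepsilon\le\varepsilon_0$,
$$|\tilde s^2-s^2|+f'B^2\|h\|^2\le216f'B^2\zeta^2\le\frac{4320N^2L\varepsilon}f\le\frac{s^2}2.$$
Therefore $\tilde s^2>0$ and $\Gamma\succeq\frac{s^2}2\mathrm{Id}$.

The adversaries choose vectors $\tilde z_k$ with Gram matrix $\Gamma$ in the span of their own fresh $z_j$. Each takes $\tilde q_k=\tilde s\,q_j$ with its own index $j$. The vector $p_C$ is indexed by the benign member of $C$ if there is one, and by its only member otherwise. The adversaries send (3). Benign updates already have the form (3), with $\tilde q_k=sq_j$ and $\tilde z_k=sz_j$. Condition (A2) follows, so the round is admissible.

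Every $u_k-g$ is orthogonal to $g$. By the choice of $\Gamma$,
$$
\langle g,u_k\rangle=\|g\|^2,\qquad
\langle u_k,u_l\rangle=\|g\|^2+\begin{cases}3s^2&k=l,\\s^2&k\ne l,\ C(k)=C(l),\\0&\text{otherwise.}\end{cases}\tag{7}
$$
By separability, a benign model has loss
$$F(w')+\psi(\eta s)+\tfrac L4\eta^2s^2+\tfrac32\mu\eta^2s^2,$$
and an adversarial model has loss
$$F(w')+X+\psi(\eta s)+\tfrac L4\eta^2\tilde s^2+\tfrac32\mu\eta^2s^2.$$
These are equal by the choice of $\tilde s$. ∎

### A.3 Proof of Theorem 1

The adversaries follow Lemma 3 until the attack stops, and send $0$ afterwards. Set $c_t=0$ in rounds where the attack is not played.

For a symmetric server, Lemma 3 and (7) force equal weights on all devices when $f\le n$, and within each cluster when $f>n$. The labels $\chi_k$ sum to zero on these sets. Hence $\ell_t=0$.

For a general server, the view does not depend on the positions of the adversaries. Given the past and the event that no index repeats, $a$ is therefore independent of $\chi$. The vector $\chi$ has mean zero.

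- If $f\le n$, its covariance has operator norm $\frac nf\cdot\frac N{N-1}\le\frac{2n}f$.
- If $f>n$, its covariance is block diagonal with operator norm at most $2/\lfloor f/n\rfloor\le4n/f$.

So the conditional expectation of $\ell_t^2$ is at most $4n/f$.

For both kinds of server, (2) now gives
$$\mathbb E\sum_{t<T}c_t\le T\cdot\frac{288G^2}{s^2}\cdot\frac{5n}J=\frac{34560\,Tn\mu\varepsilon}{J\rho}\le\frac1{512}.$$
By Markov's inequality, the total charge exceeds $1/128$ with probability at most $1/4$. Including the chance of a repeated index, $\mathcal H_T$ holds with probability at least $1-\frac14-\frac1{12}=\frac23$.

Suppose it holds. If $F(\hat w)>0$, the error exceeds $4\varepsilon$. Otherwise Lemma 1 applies to $\hat w\in V_T\subset K_T$. At least $M/2$ of the $e_j$ are untouched, so
$$F(\hat w)-F^*\ge\sum_{j\text{ untouched}}\frac{(\mu\langle\hat w,e_j\rangle-b)^2}{2\mu}\ge\frac M2\cdot\frac{9b^2}{32\mu}=\frac98\varepsilon.$$
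This proves Theorem 1. ∎

## B Proof of Theorem 2

Write $g_t=\nabla F(w_t)$ and $\Delta_t=F(w_t)-F^*$. Each server outputs $w_T$.

### B.1 Key lemma and proof

The following is a stochastic version of the subspace minimization argument in [6, 13]. Let $\mathcal W=\mathbb R^d$ in the strongly convex case. In the convex case, let $\mathcal W$ be the ball of radius $D$ around $0$.

**Lemma 4.** *Let $\{0\}=U_0\subset U_1\subset\cdots$ be subspaces, with $U_t$ determined before round $t$, and let $w_t$ minimize $F$ over $U_t\cap\mathcal W$. Suppose $U_{t+1}$ contains a vector $\tilde g_t$ which, given the past, satisfies*
$$\mathbb E\tilde g_t=g_t,\qquad\mathbb E\|\tilde g_t\|^2\le2L'\Delta_t+\nu,$$
*where $L'\ge L$. Then $\mathbb E\Delta_T\le\varepsilon$ for some $T=O(L'\Lambda/\mu+\nu/(\mu\varepsilon))$ in the strongly convex case, and for some $T=O(L'D^2/\varepsilon+\nu D^2/\varepsilon^2)$ in the convex case.*

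The server does not need to know which vector is $\tilde g_t$.

*Proof of Lemma 4.* Fix $t_0$ and $0<\alpha\le1/(2L')$. Let $\tilde w_{t_0}=w_{t_0}$, and let $\tilde w_{t+1}$ be the projection of $\tilde w_t-\alpha\tilde g_t$ onto $\mathcal W$. Then $\tilde w_t\in U_t\cap\mathcal W$. Convexity and the optimality of $w_t$ give
$$\Delta_t\le\langle g_t,w_t-w^*\rangle\le\langle g_t,\tilde w_t-w^*\rangle.$$
Consequently
$$\mathbb E\|\tilde w_{t+1}-w^*\|^2\le\mathbb E\|\tilde w_t-w^*\|^2-\alpha\mathbb E\Delta_t+\alpha^2\nu.$$
Since $\Delta_t$ is non-increasing, summing over $S$ rounds yields
$$\mathbb E\Delta_{t_0+S}\le\frac{\mathbb E\|w_{t_0}-w^*\|^2}{\alpha S}+\alpha\nu.$$

In the convex case, take $t_0=0$, $\alpha=\min\{1/(2L'),\varepsilon/(2\nu)\}$ and $S=\lceil2D^2/(\alpha\varepsilon)\rceil$.

In the strongly convex case, suppose $\mathbb E\Delta_{t_0}\le x$. The numerator above is then at most $2x/\mu$. Taking $\alpha=\min\{1/(2L'),x/(4\nu)\}$ and $S=\lceil8/(\alpha\mu)\rceil$ reduces the bound to $x/2$. Summing these lengths over $x=2\varepsilon,4\varepsilon,\dots$, up to the initial error, proves the claim. ∎

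### B.2 Proof of Theorem 2

**Part (i).** Let $y_t$ be the orthogonal projection of $g_t$ onto the span of the current updates. Its weights are obtained by applying the pseudoinverse of the Gram matrix to $(\langle g_t,u_k\rangle)_k$. This rule uses only the view and is symmetric. Let $w_{t+1}$ minimize $F$ on the segment from $0$ to $w_t-y_t/L$. Smoothness gives
$$\Delta_{t+1}\le\Delta_t-\frac{\|y_t\|^2}{2L}.$$

Let $\bar u$ be the mean of the benign updates. Since $\langle y_t,\bar u\rangle=\langle g_t,\bar u\rangle$, every real $\alpha$ satisfies
$$\|y_t\|^2\ge2\alpha\langle g_t,\bar u\rangle-\alpha^2\|\bar u\|^2.$$
Take conditional expectations with $\alpha=\|g_t\|^2/(\|g_t\|^2+\rho/n)$. We obtain
$$\mathbb E\Delta_{t+1}\le\mathbb E\Delta_t-\frac1{2L}\mathbb E\,\varphi(\|g_t\|^2),\qquad\varphi(x)=\frac{x^2}{x+\rho/n}.$$

In the strongly convex case, $\|g_t\|^2\ge2\mu\Delta_t$. In the convex case, the search along the segment ensures $\langle g_t,w_t\rangle\le0$, so $\Delta_t\le\langle g_t,w_t-w^*\rangle\le D\|g_t\|$.

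The function $\varphi$ is increasing and convex. By Jensen's inequality, the expected error falls from at most $x$ to at most $x/2$ within
$$1+\kappa+\frac{L\rho}{n\mu^2x}\qquad\text{or}\qquad1+\frac{4LD^2}x+\frac{16L\rho D^4}{nx^3}$$
rounds, respectively. Summing over $x=2\varepsilon,4\varepsilon,\dots$, up to the initial error $\Delta$ or $LD^2/2$, proves (i).

**Part (ii).** Let $y_t$ be the mean of a uniformly random set of $k=\max\{1,\lfloor n/(2f)\rfloor\}$ updates. Let $w_t$ minimize $F$ over $V_t\cap\mathcal W$. Denote by $\pi$ the probability that the set contains only benign devices.

If $f\le n/2$, then $k\ge n/(4f)$ and $\pi\ge1-kf/N\ge1/2$. Otherwise $k=1$ and $\pi=n/N\ge n/(3f)$. In both cases,
$$\pi\ge\frac n{2N},\qquad\pi k\ge\frac n{8f}.$$

Let $\tilde g_t=y_t/\pi$ if the set is entirely benign, and $\tilde g_t=0$ otherwise. This vector lies in $V_{t+1}$ and is unbiased. Its second moment is at most $(\|g_t\|^2+\rho/k)/\pi$. Since $\|g_t\|^2\le2L\Delta_t$, Lemma 4 applies with $L'=2NL/n$ and $\nu=8f\rho/n$.

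**Part (iii).** Let $U_t$ be the span of all individual updates received before round $t$, and let $w_t$ minimize $F$ over $U_t\cap\mathcal W$. Apply Lemma 4 with $\tilde g_t=\bar u$, $L'=L$ and $\nu=\rho/n$. ∎

## C Additional discussions on the scope of the lower bound

**Impact of stragglers.** Sageflow merges each staleness group separately and then takes a convex combination of the results. Count each group as one round of Definition 1. A stale group was computed at a point of an older span, which step 1 allows. Theorem 1 therefore holds for every staleness exponent and every delay pattern in which each group has $n$ benign and $f$ adversarial updates. The upper bounds concern synchronous rounds.

**Impact of entropy filtering.** Entropy is not defined for an abstract objective. Theorem 1 covers Sageflow whenever its filter gives the same verdict to models of equal public loss. This holds if the public predictions depend on $w$ only through $F(w)$. It also holds for two classes when the entropy threshold exceeds $\log2$.

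**Impact of data heterogeneity.** The analysis in [15] bounds the mean squared deviation of a local stochastic gradient from $\nabla F$. Our hard instance meets that condition with identically distributed devices, so the lower bound applies to that larger class. The upper bounds also need the unbiasedness in Assumption 2.

**Comparison with other defenses.** Zeno [18] with the exact loss, FLTrust [5] with the exact root gradient, Krum [4], the geometric median [16] and norm clipping all compute their weights from the view. Rules that break ties unevenly fall under the bound with $J=\min\{\kappa,f\}$.

Definition 1 excludes coordinate-wise operations that leave the span, device-side momentum, and weights based on inner products with earlier updates. It also excludes loss minimization over mixtures of the current updates, as in AutoBant [12]. Theorem 2(iii) shows that some restriction on the server is necessary.
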